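# Exact partial consensus in a compromise process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a compromise process, pairs of agents repeatedly replace their opinions by the average. For initial opinions in general position, consensus is possible only when the number $N$ of agents is a power of two. Under the same assumption, we determine every pattern of exact agreement that can arise. The agents can form clusters of equal opinions with sizes $\lambda_1,\dots,\lambda_r$ if and only if $\gcd(\lambda_1,\dots,\lambda_r)$ is a power of two, with the single exception of the partition $(3,1)$. This yields an exact formula for the number of states and disproves a conjectured enumeration. Reaching a possible state takes at best $\frac12\sum_i\lambda_i\log_2\lambda_i+O(N)$ steps. For $M\ge4$ agents in agreement and one dissenter, the minimum is $\frac12M\kappa(M)+O(\sqrt M\log^2M)$, where $\kappa(M)$ is the least expected number of fair coin tosses that simulate a fair $M$-sided die. If $N$ is not a power of two, the random process almost surely visits every possible state, other than the initial one, infinitely often.

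## I. Introduction

Consider $N$ agents holding real opinions $x_1,\dots,x_N$. At every step, a pair of distinct agents is chosen uniformly at random and compromises:

$$(x_i,x_j)\to\left(\frac{x_i+x_j}{2},\frac{x_i+x_j}{2}\right).\tag{1}$$

This rule appears in opinion dynamics [1], gossip algorithms [2], probability [3,4], and the mixing of droplets on microfluidic chips [5].

Exact consensus from arbitrary initial opinions is possible only for $N=2^k$, and the shortest route to it has $k\cdot2^{k-1}$ steps. These results are due to Shi, Li, Johansson, and Johansson [2] and to Krapivsky and Plakhov [1]; see also [3]. Coviello Gonzalez and Chrobak [5] determined which dyadic rational opinions can be brought to consensus. If the weights in (1) may be chosen freely, consensus is possible for every $N$, and Janzer, Johnson, and Leader [6] showed that it takes $\frac12N\log N+O(N)$ steps. All logarithms in this article are to base 2.

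We ask how much exact agreement the rule (1) permits, and how quickly it can be attained. A *cluster* is a maximal set of agents with the same opinion. The *state* is the partition $\lambda=(\lambda_1,\dots,\lambda_r)$ of $N$ into cluster sizes. Krapivsky and Plakhov [1, Appendix A] raised the problem of finding the number $s(N)$ of states that can occur. From small systems, they proposed that $s(N)$ is the OEIS sequence A324753 and that no cluster exceeds $2^{\lfloor\log N\rfloor}$. They also stated that $s(N)$ is smaller than the number $p(N)$ of partitions whenever $N\ge3$.

An example with six agents shows that more is possible. Bring four of them to one opinion and the other two to another, and rescale these opinions to $0$ and $8$. Then

$$(8,8,0,0,0,0)\to(8,4,2,1,1,0)\to(8,3,3,1,1,0)\to(3,3,3,3,3,1).$$

The first arrow takes three steps and the second takes one. The third brings the four opinions $8,3,1,0$ to consensus. Five of the six agents now agree.

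Throughout, the initial opinions are in *general position*, that is, affinely independent over $\mathbb Q$. A *schedule* is a finite sequence of pairs of agents. A state $\lambda$ is *reachable* if some schedule leads to it, and $m(\lambda)$ is the smallest length of such a schedule. We count $1$ as a power of two.

**Theorem 1.** A partition $\lambda$ is reachable if and only if the greatest common divisor of its parts is a power of two and $\lambda\ne(3,1)$. Hence $s(4)=4$, and for $N\neq4$,

$$s(N)=\sum_{d\mid N,\ d\text{ odd}}\mu(d)\,p(N/d),\tag{2}$$

where $\mu$ is the Möbius function.

Thus all but one of the agents can agree for every $N\ge5$, and *every* partition is reachable when $N=2^k\ge8$. The table compares (2) with the values proposed in [1].

| $N$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
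| Ref. [1] | 2 | 4 | 5 | 7 | 8 | 14 | 16 | 23 | 29 | 40 | 49 | 66 | 81 | 109 |
| $s(N)$ | 2 | 4 | 6 | 9 | 14 | 22 | 27 | 40 | 55 | 72 | 100 | 133 | 167 | 231 |
| $p(N)$ | 3 | 5 | 7 | 11 | 15 | 22 | 30 | 42 | 56 | 77 | 101 | 135 | 176 | 231 |

The shortest route to the state $(M,1)$ is governed by

$$\kappa(M)=\sum_{l\ge0}\frac{2^l\bmod M}{2^l}.\tag{3}$$

By a theorem of Knuth and Yao [7,8], this is the least expected number of fair coin tosses needed to choose uniformly among $M$ alternatives. It lies between $\log M$ and $\log M+2$.

**Theorem 2.** For all $M\ge4$,

$$\tfrac12M\kappa(M)-1\le m(M,1)\le\tfrac12M\kappa(M)+O\big(\sqrt M\log^2M\big).$$

Since $\kappa(2^k)=k$, this extends the formula $k\cdot 2^{k-1}$ to arbitrary sizes. The dependence on $M$ is irregular. For example, $\kappa(2^k+1)=k+2-o(1)$, so passing from $M=2^k$ to $M=2^k+1$ costs $(1+o(1))M$ extra steps.

For arbitrary states we determine the minimum up to a bounded number of steps per agent.

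**Theorem 3.** There is an absolute constant $C$ such that every reachable partition $\lambda$ of $N$ satisfies

$$\tfrac12\sum_i\lambda_i\lceil\log\lambda_i\rceil\le m(\lambda)\le\tfrac12\sum_i\lambda_i\log\lambda_i+CN.$$

When consensus is impossible, these states keep recurring in the random process.

**Theorem 4.** If $N$ is not a power of two, then with probability one every reachable state other than $(1,\dots,1)$ is visited at a set of times of positive lower density.

Theorems 1–4 are proved in Secs. II–V. The only outside result used in the proofs is the criterion of [5], stated in Sec. II. Section VI lists open questions, and the Appendix treats three small partitions.

## II. Proof of Theorem 1

A schedule acts as $\mathbf x\mapsto W\mathbf x$, where $W$ is doubly stochastic and has entries in the ring $\mathbb D=\mathbb Z[\frac12]$ of dyadic rationals. By general position, two agents agree exactly when their rows of $W$ coincide. In particular, reachability and $m(\lambda)$ do not depend on the initial opinions.

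In the state $\lambda$, summing a column of $W$ gives $\sum_i\lambda_iw_i=1$ with $w_i\in\mathbb D$. The greatest common divisor of the parts therefore divides a power of two. The state $(3,1)$ is excluded in the Appendix. This proves necessity.

For sufficiency we use the standard schedule that brings $2^k$ agents to consensus in $k\cdot2^{k-1}$ steps: treat the two halves recursively, and then pair them off. We relabel agents freely.

### A. Resizing two clusters

For odd $Q$ and $u,v\in\mathbb D$, we write $u\equiv v\pmod Q$ if $u-v\in Q\mathbb D$. The residues form the finite ring $\mathbb Z/Q\mathbb Z$.

**Criterion** [5, Theorem 1(a)]. Suppose that $n\ge4$ integers have an integer mean. They can be brought to consensus by steps (1) if and only if, whenever they are all congruent to one another modulo an odd number $Q$, they are also congruent to their mean modulo $Q$.

We need the following consequence.

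$(*)$ *Suppose that $n\ge4$ dyadic opinions have a dyadic mean, and that for each odd prime dividing $n$ they are not all congruent modulo that prime. Then they can be brought to consensus.*

To see this, multiply by a power of two so that the opinions and their mean $\bar x$ are integers. If all the opinions are congruent to $u$ modulo an odd $Q$, then $Q$ is coprime to $n$. Hence $n\bar x\equiv nu$ gives $\bar x\equiv u$.

**Lemma 1.** Let $a,b,c,d$ be positive integers with $a+b=c+d=n$, and suppose that $\gcd(c,d)$ divides $a$. Exclude the case $a=b=2$, $\{c,d\}=\{1,3\}$. Then some schedule converts $a$ opinions equal to $0$ and $b$ opinions equal to $1$ into $c$ opinions equal to $X$ and $d$ opinions equal to $Y$, with $X\ne Y$.

*Proof.* By symmetry, assume $a\ge b$ and $c\le d$. If $a>b$, pairing the members of the smaller cluster with members of the larger one changes the sizes by

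$$(a,b)\to(a-b,2b).\tag{4}$$

This is the doubling move of the classical pouring puzzle. If $d\le3$ or $(c,d)=(3,4)$, then either $\{a,b\}=\{c,d\}$, or the doublings $(4,1)\to(3,2)$ and $(6,1)\to(5,2)\to(3,4)$ suffice. We may therefore assume that $d\ge4$, and that $d\ge5$ if $c=3$. In particular, $n\ge5$ and $a\ge3$.

We first show how to control the opinions modulo an odd number $Q$. Suppose that two agents hold $u$ and a third holds $z$. A compromise between one of the two and the third again leaves an equal pair and a third agent:

$$F:\ (u;z)\mapsto\left(\frac{u+z}{2};\,u\right).\tag{5}$$

Modulo $Q$, the map $F$ permutes a finite set. Some positive power of $F$ therefore acts on residues as the inverse map $(u;z)\mapsto(z;2u-z)$.

Apply $F$ with a third opinion $\beta$, and then apply this power with a third opinion $\alpha$. The effect on residues is

$$(u,u,\alpha,\beta)\to(\alpha,\alpha,u,\beta+u-\alpha).$$

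Using this twice gives

$$(0,0,1,\beta,\gamma)\to(1,1,0,\beta-1,\gamma)\to(0,0,1,\beta-1,\gamma+1)\pmod Q.\tag{6}$$

Our configuration contains the opinions $0,0,1$. Repeating (6), we can keep these three residues and prescribe $n-4$ further residues arbitrarily. The last residue is fixed by the conserved sum $b$.

Choose integers $X_0\ne Y_0$ with $cX_0+dY_0=b$. This is possible because $\gcd(c,d)$ divides $b$. Choose an odd $\ell>|X_0-Y_0|$, and let $Q$ be the odd part of $cd\ell$. We form a first group of $c$ agents as follows.

- If $c=1$, prescribe the residue $X_0$.
- If $c=2$ or $c\ge4$, prescribe the $c\le n-4$ residues $X_0+1,X_0-1,X_0,\dots,X_0$.
- If $c=3$, then $n-4\ge4$. Prescribe the residue $X_0$ for four agents, bring these four to consensus, and take three of them.

The other $d$ agents form the second group, which contains the residues $0$ and $1$. The sums of the two groups are congruent to $cX_0$ and $dY_0$ modulo $Q$. Since $Q\mathbb D=cd\ell\,\mathbb D$, their means satisfy

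$$X\in X_0+\ell\,\mathbb D,\qquad Y\in Y_0+\ell\,\mathbb D.$$

The means are thus dyadic, and they are distinct by the choice of $\ell$.

Every odd prime dividing $c$ or $d$ divides $Q$. Hence $(*)$ brings the second group to consensus, and also the first if $c\ge4$. If $c\le3$, the first group needs at most one more step. ∎

We call a schedule from Lemma 1 a *transfer*. Averaging commutes with affine maps, so a transfer turns two cluster opinions $v,v'$ into $v+X(v'-v)$ and $v+Y(v'-v)$.

Call a configuration *generic* if its cluster opinions are in general position. A transfer preserves the rational affine span of the list of cluster opinions. Applied to two clusters of a generic configuration, it therefore gives another generic configuration and creates no coincidence with the other clusters. A configuration with at most two clusters is always generic.

### B. Adding a cluster

The state $(M,1)$ is reachable for every $M\ne3$. This is clear for $M=1,2,4$. Given $(M,1)$ with $M\ge4$, let the dissenter compromise with a new agent. This gives $(M,2)$, and a transfer gives $(M+1,1)$.

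The same compromise with a new agent shows that

$$m(M,2)\le m(M,1)+1\qquad(M\ne3).\tag{7}$$

The doubling $(4,1)\to(3,2)$ covers $M=3$. Thus $(M,2)$ is reachable for all $M\ge1$.

**Lemma 2.** Suppose that a schedule of length $T\ge1$ reaches a partition $\lambda$ of $n$. For every $M\ge1$, the partition obtained by adding a part $M$ to $\lambda$ is reachable in at most $T+m(M,2)$ steps. If the first schedule ends in a generic configuration, so does the new one.

*Proof.* Reach $(M,2)$ on $M+2$ of the $M+n$ agents. The opinion $v$ of the $M$ agents, the opinion of the pair, and the $n-2$ untouched opinions are in general position.

The pair and the untouched agents thus form a generic configuration of the kind produced by the first step of the given schedule. Run the rest of that schedule on them. This produces the state $\lambda$, with the same rational affine relations as before. All the resulting opinions lie in a rational affine span that does not contain $v$. ∎

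### C. Assembling a partition

We call the following partitions *cores*:

$$(2^k)\ \text{with }k\ge1,\qquad(M,1)\ \text{with }M\ge4,\qquad(3,1,1),\qquad(3,3,1).$$

The last two are reached in the Appendix. By Lemma 2, every partition that contains a core among its parts is reachable. If the core is of one of the first two kinds, the final configuration is generic.

Let $\lambda\ne(1,\dots,1)$ satisfy the conditions of Theorem 1. Suppose first that all its parts are at most 3. Then either it has a part 2, or it consists of threes and ones with both present. Since $\lambda\ne(3,1)$, it contains a core in either case.

Now suppose that some part is at least 4. Put $g_i=\gcd(\lambda_1,\dots,\lambda_i)$, and define an auxiliary partition $\rho$ of $N$ by

$$\rho_i=g_i+\lambda_{i+1}-g_{i+1}\quad(1\le i<r),\qquad\rho_r=g_r.$$

If $g_r>1$, then $(g_r)$ is a core. If $g_r=1$, the inequalities $\rho_i\ge\max(g_i,\lambda_{i+1})$ show that some $\rho_i\ge4$, so $\rho$ contains the core $(\rho_i,1)$. In both cases we can reach a generic configuration in the state $\rho$.

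For $i=r-1,\dots,1$, in this order, perform the transfers

$$(\rho_i,g_{i+1})\to(g_i,\lambda_{i+1}).\tag{8}$$

The two sizes on the right have greatest common divisor $g_{i+1}$, which divides both sizes on the left. The excluded case of Lemma 1 cannot occur, since it would require both $g_{i+1}=2$ and $g_{i+1}=1$. As $g_1=\lambda_1$, the final state is $\lambda$.

Finally, for $d\mid N$, exactly $p(N/d)$ partitions of $N$ have all parts divisible by $d$. Inclusion–exclusion over the odd primes dividing $N$ gives (2). ∎

## III. Proof of Theorem 2

Both bounds use the function of Knuth and Yao [7],

$$\nu(w)=\sum_{l\ge0}2^{-l}\{2^lw\}=\sum_{l\ge1}l\,b_l\,2^{-l},\qquad0\le w\le1.\tag{9}$$

Here $\{\cdot\}$ is the fractional part, and $b_l$ is the $l$th binary digit of $w$ after the point. Terminating expansions are used for dyadic numbers. Note that $\kappa(M)=M\nu(1/M)$.

The first expression in (9) gives $\nu\le2$ and

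$$\nu(w+w')\le\nu(w)+\nu(w')\quad(w+w'\le1),\qquad2\nu(w/2)=\nu(w)+w.\tag{10}$$

The second gives, for $0<w\le1$,

$$w\left\lceil\log\frac1w\right\rceil\le\nu(w)\le w\left(\log\frac1w+2\right).\tag{11}$$

Indeed, the case $w=1$ is immediate. For $w<1$, the leading digit is in position $a=\lceil\log(1/w)\rceil$, which gives the lower bound. The upper bound follows from

$$\nu(w)-(a+1)w\le-2^{-a}+\sum_{l\ge a+2}(l-a-1)2^{-l}=0.$$

### A. Lower bound

**Lemma 3.** The matrix $W$ of a schedule of length $T$ satisfies $\sum_{i,j}\nu(W_{ij})\le2T$.

*Proof.* The sum vanishes for the identity matrix. A step replaces two entries $w,w'$ of each column by their mean. By (10),

$$2\nu\!\left(\frac{w+w'}2\right)\le\nu(w)+\nu(w')+w+w'.$$

The two rows involved have total weight 2, so the sum grows by at most 2. ∎

Suppose that a schedule of length $T$ reaches $(M,1)$. Let $\eta$ be the row shared by the $M$ agents, and let $\xi$ be the row of the dissenter. The column sums give $1/M=\eta_j+\xi_j/M$. By (10) and (11),

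$$\kappa(M)\le M\nu(\eta_j)+M\nu(\xi_j/M)\le M\nu(\eta_j)+\nu(\xi_j)+\xi_j(\log M+2).$$

Summing over the $M+1$ columns and using Lemma 3, we obtain

$$(M+1)\kappa(M)\le2T+\log M+2.$$

Since $\kappa(M)\ge\log M$, it follows that $T\ge\frac12M\kappa(M)-1$.

### B. Upper bound

The construction runs many agents through a Knuth–Yao tree at once. Such trees have been used to prepare droplets, discarding the by-products as waste [9,10]. Here no agent can be discarded, so we arrange for the leftover agents to have exactly the required mean.

**Lemma 4.** Let $c+d$ agents form $q$ groups, where group $j$ has $B_j$ agents with opinion $v_j$. Let $\xi,\eta$ be probability vectors whose entries are multiples of $2^{-t}$, with $t\ge1$. Let $h\le d$ be a power of two. Suppose that

$$c\,\xi_j+d\,\eta_j=B_j,\qquad h\,\eta_j\ge2t\qquad(1\le j\le q).$$

Then $c$ agents can be given the opinion $X=\sum_j\xi_jv_j$, and the other $d$ the opinion $Y=\sum_j\eta_jv_j$, in a number of steps at most

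$$\frac12\sum_j\big[c\,\nu(\xi_j)+d\,\nu(\eta_j)\big]+2qt+\frac h2\log h.\tag{12}$$

*Proof.* Let $w$ be either of the two vectors, and let $K\ge0$ be an integer. We claim that $K$ agents can be given the opinion $\sum_jw_jv_j$ in at most $\frac K2\sum_j\nu(w_j)+qt$ steps, using at most $Kw_j+t$ agents from group $j$. This is trivial if some $w_j=1$, so assume otherwise.

The numbers $I_l=\sum_j\{2^lw_j\}$ are integers in $[0,q)$, with $I_0=1$ and $I_t=0$. Moreover, $2I_l-I_{l+1}$ counts the indices $j$ for which digit $l+1$ of $w_j$ is 1. Hence there is a full binary tree with $I_l$ internal nodes at depth $l$, and with one leaf labelled $v_j$ at depth $l$ whenever digit $l$ of $w_j$ is 1. Label each internal node by the mean of the labels of its children. The root then has the label $\sum_jw_jv_j$.

Put $K_l=\lceil K/2^l\rceil$. Assign to each leaf at depth $l$ a set of $K_l$ unused agents from its group, and work towards the root. At an internal node of depth $l$, pair off the $K_{l+1}$ agents of one child with those of the other. This gives the label of the node to $2K_{l+1}\ge K_l$ agents, of whom we keep $K_l$.

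Group $j$ supplies at most $Kw_j+t$ agents. The number of steps is

$$\sum_{l<t}I_lK_{l+1}\le\frac K2\sum_j\nu(w_j)+qt.$$

This proves the claim.

Apply it with $(w,K)=(\xi,c)$ and with $(w,K)=(\eta,d-h)$, using disjoint sets of agents. There are enough agents because

$$c\,\xi_j+(d-h)\eta_j+2t\le B_j.$$

We now have $c$ agents with opinion $X$ and $d-h$ with opinion $Y$. The total opinion is $cX+dY$, so the remaining $h$ agents have mean $Y$. They reach consensus in $\frac h2\log h$ steps. ∎

By Theorem 1, it suffices to prove the upper bound for large $M$. Choose $B=2^k$ with $\sqrt M\le B<2\sqrt M$, and write $M+1=qB+R$ with $0\le R<B$.

Bring $q-2$ groups of size $B$ and one group of size $2B$ separately to consensus. Then bring the $R$ untouched agents to consensus together with $B-R$ members of the large group. We obtain groups of sizes $B_1=\dots=B_{q-1}=B$ and $B_q=B+R$. The number of steps so far is

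$$\tfrac12(q-1)Bk+B(k+1).\tag{13}$$

Let $t=\lceil\log(2qM)\rceil$. For $j<q$, put

$$\eta_j=2^{-t}\left\lfloor\frac{2^tB}{M}\right\rfloor,\qquad\xi_j=B-M\eta_j,$$

so that $0\le\xi_j<1/(2q)$. Define $\xi_q$ and $\eta_q$ by requiring both vectors to sum to 1. Then, for all $j$,

$$0\le\xi_j\le1,\qquad\xi_j+M\eta_j=B_j,\qquad\frac{B-1}{M}\le\eta_j\le\frac{2B}{M}.$$

Let $h$ be the least power of two with $h\ge2tM/(B-1)$. Then $h=O(\sqrt M\log M)$, so Lemma 4 applies with $c=1$ and $d=M$.

The initial opinions of group 1 enter $X$ with total weight $\xi_1$ and enter $Y$ with total weight $\eta_1$. For large $M$ we have $\xi_1<1/(2q)<(B-1)/M\le\eta_1$. Thus $X\ne Y$, and the final state is $(M,1)$.

Truncating a binary expansion cannot increase $\nu$. Together with the identity in (10), this gives

$$M\nu(\eta_j)\le M\nu(B/M)=B\big(\kappa(M)-k\big)\qquad(j<q).$$

Also, $M\nu(\eta_q)=O(\sqrt M\log M)$ by (11), and $\sum_j\nu(\xi_j)\le2q=O(\sqrt M)$. Adding (12) and (13), we find that the total number of steps is at most

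$$\tfrac12(q-1)B\,\kappa(M)+O\big(\sqrt M\log^2M\big).$$

Since $(q-1)B\le M$, the theorem follows. ∎

## IV. Proof of Theorem 3

A row of $W$ shared by $\lambda_i$ agents has entries at most $1/\lambda_i$. By (11), it contributes at least $\lceil\log\lambda_i\rceil$ to the sum in Lemma 3. This proves the lower bound.

For the upper bound we follow the construction of Sec. II, after making the transfers efficient.

**Lemma 5.** Every transfer in Lemma 1 can be performed in $O(n)$ steps, with an absolute implied constant.

*Proof.* By Lemma 1, we may assume that $n$ is large. Let $c\le d$.

Apply the doubling (4) as long as the smaller cluster has fewer than $n/3$ agents. The costs form a geometric progression with sum less than $n$. We obtain two clusters with distinct opinions and sizes $B_1,B_2\ge n/3$, both still divisible by $\gcd(c,d)$.

Put $t=\lceil\log(12n)\rceil$ and $Z=2^tB_1/n$. Among the integer solutions of $cU+dV=2^tB_1$, take the one with the least $U>Z$. Then

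$$0<U-Z\le d,\qquad0<Z-V=\frac cd\,(U-Z)\le c.$$

The vectors $\xi=(2^{-t}U,\,1-2^{-t}U)$ and $\eta=(2^{-t}V,\,1-2^{-t}V)$ are therefore distinct. Their entries are at least $\frac13-\frac1{12}=\frac14$, and they satisfy $c\,\xi_j+d\,\eta_j=B_j$.

Choose a power of two $h$ with $8t\le h<16t$. For large $n$ we have $h\le n/2\le d$. Lemma 4 now completes the transfer in at most $2n+O(\log^2n)$ steps. ∎

Write $f(u)=\frac12u\log u$. By Theorem 2 and (7), each core and each application of Lemma 2 costs at most the sum of $f$ over the parts it introduces, plus a bounded number of steps per agent in those parts. A partition $\rho$ containing a core is thus reached in at most $\sum_if(\rho_i)+O(N)$ steps. This settles the case in which all parts of $\lambda$ are at most 3.

In the remaining case, let $\rho$ be the auxiliary partition of Sec. II C. The transfers (8) involve $\sum_{i<r}(g_i+\lambda_{i+1})\le2N$ agents, counted with multiplicity. By Lemma 5, they cost $O(N)$ steps in total.

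The elementary inequalities

$$f(u)+f(v)\le f(u+v)\le f(u)+f(v)+\tfrac12(u+v)$$

show that a transfer on $n$ agents changes the sum of $f$ over the cluster sizes by at most $n/2$. Hence $\sum_if(\rho_i)\le\sum_if(\lambda_i)+N$, which proves the upper bound. ∎

## V. Proof of Theorem 4

Fix a reachable state $\lambda\ne(1,\dots,1)$. We construct one schedule that leads to $\lambda$ from every configuration the process can visit. It has three parts.

The first part is a schedule for $(N-1,1)$, which exists because $N\neq4$. Whenever it is applied, it makes $N-1$ specified agents agree. The last agent disagrees, since consensus is unreachable. After an affine change of opinions and a fixed relabelling, the configuration is $(0,0,1,0,\dots,0)$.

The third part is a schedule for $\lambda$ with matrix $W$, whose first step involves agents 1 and 2. Let $\Pi(\mathbf x)$ be the product of the linear forms $(W\mathbf x)_i-(W\mathbf x)_j$ over all pairs of unequal rows. This is a nonzero homogeneous polynomial. It is unchanged by averaging $x_1$ and $x_2$, so it does not vanish identically on $H=\{x_1=x_2\}$. The third part produces exactly the state $\lambda$ from any point with $\Pi\ne0$.

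The second part must lead from $(0,0,1,0,\dots,0)$ to such a point. Repeating the move (5) $l$ times preserves $2u+z$ and multiplies $z-u$ by $\tau=(-\frac12)^l$. Do this with the third agent in positions $3,\dots,N$ in turn, relabelling so that the equal pair stays in positions 1 and 2. The result is a point of $H$ that depends polynomially on the factors $\tau_3,\dots,\tau_N$.

Suppose that $\Pi$ vanishes at all these points. Each $\tau_j$ ranges independently over an infinite set, so $\Pi$ then vanishes for all real values of the $\tau_j$. With real $\tau_j$, the pair can take any nonzero values $u_3,\dots,u_N$ in succession, because $z\ne u$ at the start of each stage. The resulting points are

$$(u_N,\ u_N,\ 1-2u_3,\ 2u_3-2u_4,\ \dots,\ 2u_{N-1}-2u_N).$$

They are dense in $H\cap\{\sum_ix_i=1\}$. By homogeneity, $\Pi$ vanishes on $H$, a contradiction. The second part therefore exists.

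Let $L$ be the length of the combined schedule, and divide time into consecutive blocks of $L$ steps. Each block coincides with this schedule with probability $\binom N2^{-L}$, independently of the other blocks. The strong law of large numbers proves the assertion for $\lambda$, and there are finitely many states. ∎

## VI. Future directions

The two bounds in Theorem 2 differ by $O(\sqrt M\log^2M)$. The loss comes from the initial grouping and from the reserve of $h$ agents in Lemma 4. It would be interesting to know whether the true correction is polylogarithmic.

For a general partition, Lemma 3 bounds $m(\lambda)$ from below by the infimum of $\frac12\sum_{i,j}\nu(W_{ij})$ over doubly stochastic matrices with the prescribed pattern of equal rows. This bound is accurate to $o(N)$ for the state $(M,1)$. Is it accurate to $o(N)$ for all reachable states in which almost all agents lie in large clusters?

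Finally, our proof of Theorem 4 gives only a very small lower bound on the frequency of a state. The heuristic estimates in [1] suggest that clusters of more than four agents are rare when $N$ is large. Their actual frequencies remain to be determined.

## Appendix: Three small partitions

**The state $(3,1)$ is unreachable.** This is stated in [1], and we include a proof. After the first step, four agents form a generic configuration in the state $(2,1,1)$. Moves of type (5) preserve this property. It is lost only when the two single agents compromise, which gives the state $(2,2)$.

From then on, after subtracting the mean and rescaling, the configuration is either a consensus or has one of the forms

$$(1,1,-1,-1),\qquad(0,0,1,-1),\qquad(u,u,v,w)\ \text{with }u\text{ odd and }v,w\text{ even}.$$

Indeed, a step between unequal opinions takes the first form to the second. It takes the second to a consensus or to a multiple of $(1,1,0,-2)$. In the third form, averaging $v$ and $w$ gives the first form. Averaging $u$ and $v$ gives a multiple of $(u+v,u+v,2u,2w)$, which is again of the third form, and likewise for $u$ and $w$. None of these configurations has a cluster of size three.

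**The state $(3,1,1)$ is reachable.** Start from $(3,2)$, with the opinions rescaled to $0$ and $8$. Five steps suffice:

$$\begin{aligned}(0,0,0,8,8)&\to(0,0,4,4,8)\to(0,2,2,4,8)\to(0,2,2,6,6)\\&\to(0,2,4,4,6)\to(2,2,2,4,6).\end{aligned}\tag{14}$$

**The state $(3,3,1)$ is reachable.** Two doublings lead from $(6,1)$ to $(4,3)$, which we rescale to $(0,0,0,0,8,8,8)$. One step gives $(0,0,0,8,8,4,4)$. Applying (14) to the first five agents gives $(2,2,2,4,6,4,4)$.
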